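# The Value of Side Information in Structure Learning: Three Regimes and a Time–Sample Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

When several graphical models share a subgraph, the samples of each one are side information for the others. This paper determines how much that information is worth. We consider $m$ zero-field ferromagnetic Ising models on $p$ vertices, with degrees at most $\Delta$ and common edge weight $\beta/\Delta$. They agree on a known cluster of $q\le p/2$ vertices and are otherwise unrelated. For fixed $\beta$ and $\varepsilon>0$, large $\Delta$, and $m\Delta^2\le p^{1-\varepsilon}$, the minimax number of samples per graph for recovering the shared subgraph is, up to constant factors,

$$
\frac{\Delta^2\log q}{m}+\begin{cases}1, & \beta<1/2,\\ \Delta\log p, & 1/2<\beta<1,\\ \Delta^2\log p, & \beta>1.\end{cases}
$$

Thus, for a cluster of polynomial size, the samples can be pooled perfectly in the first regime, the saving is capped at order $\Delta$ in the second, and it is only a constant factor in the third. With weights of both signs, the transitions move to $1/3$ and $1/2$. In the middle regime, for each $D\le\Delta$, we give a decoder that runs in time $p^{O(D)}$ and replaces the term $\Delta\log p$ by $\Delta^2\log p/D$. For ferromagnets and $D$ up to a constant fraction of $\Delta$, we prove a matching lower bound for polynomials of degree $D$. This is evidence that the saving in this regime must be paid for in computation.

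## 1 Introduction

Data often come from several networks that have a part in common. A regulatory pathway may be conserved across tissues whose other interactions differ, and a group of users may keep the same ties on several platforms. Sihag and Tajer [2019] modeled this by Ising graphs that induce the same subgraph on a known cluster of vertices. Their premise is that each graph carries side information about the others, and that using it should lower the sample complexity.

With $m$ graphs, one hopes to learn the shared subgraph from $m$ times fewer samples per graph. The obstacle is the part that is not shared. Two vertices of the cluster can be correlated because they are adjacent, or because they are joined by indirect paths that differ from graph to graph. Averaging over graphs reduces the noise but leaves the effect of these paths intact. Learning the paths edge by edge takes as many samples as learning one graph alone.

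The question is therefore how much of the indirect correlation can be removed without learning the edges that cause it. We answer it for degree-bounded models with bounded neighborhood weight.

### 1.1 Related Work

For a single Ising graph, Santhanam and Wainwright [2012] give necessary and sufficient sample sizes for exact recovery, and Scarlett and Cevher [2016] give necessary ones for approximate recovery. Efficient decoders appear in Bresler [2015], Vuffray et al. [2016], and Klivans and Meka [2017].

Sihag and Tajer [2019, 2023] bound the sample complexity of recovering a pair of similar graphs. Varici et al. [2021] study recovery of only the shared part of a pair. Penalized joint estimators are developed in Guo et al. [2011] and Danaher et al. [2014], and Xie and Honorio [2022] give sufficient conditions for meta learning from many Ising tasks.

Bento and Montanari [2009, 2011] supply two of our starting points. They show that correlation thresholding learns a ferromagnet with edge weight $\lambda$ when $\tanh\lambda<1/(2\Delta)$. They also observe that many paths of length two can imitate an edge. Our first regime is the pooled form of the former result, and our third builds on the latter observation.

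That nuisance parameters can defeat pooling goes back to Neyman and Scott [1948]. The closest high-dimensional analogue is the term $\Delta\log p/n$ in the minimax error for one entry of a Gaussian precision matrix [Ren et al., 2015]. A bias of the same form limits the averaging of debiased estimators [Lee et al., 2017].

Evidence of computational barriers is known for sparse principal component analysis [Berthet and Rigollet, 2013] and for detecting structures in one Ising model [Cao et al., 2018, Jin et al., 2020]. Ding et al. [2019] trade time for samples in sparse principal component analysis by searching over sparse test vectors. We borrow this idea, together with the low-degree method [Hopkins, 2018, Kunisky et al., 2019].

### 1.2 Contributions

For fixed neighborhood weight $\beta$, large degree $\Delta$, $q\le p/2$, and $m\Delta^2\le p^{1-\varepsilon}$, we obtain the following.

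1. We characterize the sample complexity of recovering the shared subgraph up to constants, at every $\beta$ except the two transition points, which we locate exactly.
2. In the middle regime, we show that the correlation carried by all walks of length at least three can be estimated from $O(\Delta\log p)$ samples per graph, to within a small fraction of an edge weight. Detecting even one specified non-shared edge takes order $\Delta^2$ samples.
3. We give a family of decoders that trade time for samples. For ferromagnets, we match the tradeoff by a low-degree lower bound. That bound concerns a class of statistics and is not a hardness proof for all algorithms.

To our knowledge, neither the middle regime nor the tradeoff has been identified before.

## 2 Graph Model

Let $V=\{1,\dots,p\}$. A weighted graph is a symmetric matrix $J$ with zero diagonal. Its Ising model is

$$
f_J(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v\Big),\qquad x\in\{-1,1\}^p .
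$$

Fix $\beta>0$, let $\Delta<p$ be a positive integer, and put $\lambda\triangleq\beta/\Delta$. We consider two classes of graphs with maximum degree at most $\Delta$.

- In $\mathcal I^+$, every edge has weight $\lambda$. These are the weights used by Sihag and Tajer [2019], whose bound $\log\zeta$ on the neighborhood weight corresponds to our $\beta$.
- In $\mathcal I^\pm$, every edge has weight $\lambda$ or $-\lambda$.

To treat both at once, set $g=1$ for $\mathcal I^+$ and $g=1/2$ for $\mathcal I^\pm$, and define

$$
\beta_1\triangleq\frac{g}{1+g},\qquad \beta_2\triangleq g .
$$

Hence $(\beta_1,\beta_2)$ equals $(1/2,1)$ for $\mathcal I^+$ and $(1/3,1/2)$ for $\mathcal I^\pm$.

## 3 Joint Structure Learning with Side Information

### 3.1 Graph Similarity Model

Let $V_c\subset V$ be a known cluster of $q$ vertices, where $2\le q\le p/2$.

**Definition 1.** *Graphs $J^1,\dots,J^m$ from one class are* similar *if their $V_c\times V_c$ blocks coincide. This common block is the* shared subgraph.

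Vertices outside $V_c$ are called *private*. Edges with a private endpoint may differ arbitrarily between the graphs.

### 3.2 Recovery Criterion and Figure of Merit

A decoder knows the class, $\beta$, $\Delta$, and $V_c$. It receives $n$ samples from each graph, all independent, and must output the shared subgraph. Let $n^*(m)$ be the least $n\ge1$ for which some decoder errs with probability at most $1/4$ on every similar $m$-tuple.

We focus on the shared subgraph because the other graphs say nothing about an isolated private edge. Recovering all the graphs exactly needs $\Omega(\Delta^2\log p)$ samples per graph for every $m$ (see Ensemble 1 in Appendix B).

Throughout, $c$, $C$, $\Delta_0$, and the constants in $\asymp$ are positive and depend only on $\beta$ and on a fixed $\varepsilon\in(0,1)$. Running times are stated for rational $\beta$.

## 4 Sample Complexity: Main Results

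Table 1: Summary of the results for $\Delta\ge\Delta_0$ and $m\Delta^2\le p^{1-\varepsilon}$. The last column assumes $q\ge p^{\varepsilon}$.

| Regime | Sample complexity $n^*(m)$ | Saving $n^*(1)/n^*(m)$ |
|---|---|---|
| $\beta<\beta_1$ | $\Theta(\Delta^2\log q/m+1)$ | $\Theta(\min\{m,\Delta^2\log p\})$ |
| $\beta_1<\beta<\beta_2$ | $\Theta(\Delta^2\log q/m+\Delta\log p)$ | $\Theta(\min\{m,\Delta\})$ |
| $\beta>\beta_2$ | $\Theta(\Delta^2\log p)$ | $\Theta(1)$ |

### 4.1 Sufficient Conditions

**Theorem 1** (Classes $\mathcal I^+$ and $\mathcal I^\pm$). *Let $\Delta\ge\Delta_0$ and $\delta\in(0,1/2)$. In each case below, some decoder recovers the shared subgraph of every similar $m$-tuple with probability at least $1-\delta$.*

*(a) $\beta<\beta_1$ and $mn\ge C\Delta^2\log(q/\delta)$. The decoder runs in polynomial time.*

*(b) $\beta<\beta_2$, $D\in\{1,\dots,\Delta\}$, and*

$$
n\ge C\Delta^2\left(\frac{\log(q/\delta)}{m}+\frac{\log(pm/\delta)}{D}\right).\tag{1}
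$$

*The decoder runs in time $\mathrm{poly}(m,n)\,p^{O(D)}$.*

*(c) $\beta$ is any fixed positive number and $n\ge C\Delta^2\log(p/\delta)$. The decoder uses only one graph.*

Part (b) is the main algorithmic result. Parts (a) and (c) follow from familiar arguments, which we include for completeness.

### 4.2 Necessary Conditions

**Theorem 2** (Classes $\mathcal I^+$ and $\mathcal I^\pm$).

*(a) We have $n^*(m)\ge \log q/(m\lambda^2)$.*

*(b) Let $\Delta\ge\Delta_0$, and let $r\le q/2$ be a positive integer with $mr^2\Delta^2\le p^{1-\varepsilon}$. Suppose that either*

$$
\beta>\beta_1\ \text{ and }\ n\le c\Delta\log p,\qquad\text{or}\qquad \beta>\beta_2\ \text{ and }\ n\le c\Delta^2\log p .
$$

*Then, for every decoder, there is a similar $m$-tuple on which it misclassifies at least $r/2$ pairs of $V_c$ with probability at least $1/2-p^{-\varepsilon/5}$.*

The choice $r=1$ concerns exact recovery. Larger $r$ shows that the two barriers persist under approximate recovery.

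**Corollary 1** (Optimal Sample Complexity). *If $\beta\notin\{\beta_1,\beta_2\}$, $\Delta\ge\Delta_0$, and $m\Delta^2\le p^{1-\varepsilon}$, then*

$$
n^*(m)\asymp\frac{\Delta^2\log q}{m}+\begin{cases}1, & \beta<\beta_1,\\ \Delta\log p, & \beta_1<\beta<\beta_2,\\ \Delta^2\log p, & \beta>\beta_2.\end{cases}
$$

*Proof.* Apply Theorem 1 with $\delta=1/4$ and $D=\Delta$, noting that $m\le p$. Apply Theorem 2 with $r=1$. ∎

The regimes can be read from the expansion $\mathbb E[X_uX_v]\approx(J+J^2+J^3+\cdots)_{uv}$, valid for $u\neq v$ and $\beta<1$. Indirect correlation of size $g\lambda$ makes an edge ambiguous.

1. $\beta<\beta_1$: All indirect walks together contribute at most $\lambda\beta/(1-\beta)<g\lambda$. No correction is needed.
2. $\beta_1<\beta<\beta_2$: Walks of length two contribute at most $\beta\lambda<g\lambda$, so it suffices to remove the longer ones. Their contribution can be estimated from averages of correlations over sets of vertices, which are much less noisy than single correlations.
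3. $\beta>\beta_2$: Common private neighbors alone can create the ambiguity. Each is correlated with the cluster only at order $\lambda$, so they stay hidden until $n$ has order $\lambda^{-2}\log p$.

### 4.3 Computational Limits

Let $\mathcal F_D$ be the linear span of all functions that depend only on the samples at $V_c$ and at no more than $D$ private vertices of each graph. It contains every polynomial of degree at most $D$ in the data.

**Theorem 3** (Class $\mathcal I^+$). *Let $\beta>1/2$, $\Delta\ge\Delta_0$, and $m\Delta^2\le p^{1-\varepsilon}$. Let $\mathbb Q$ be the law of the data when every graph consists of the same single edge in $V_c$. There is a prior on similar $m$-tuples with empty shared subgraph whose data law $\mathbb P$ has the following property. If $1\le D\le c\Delta$ and $n\le c\Delta^2\log p/D$, then*

$$
|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le p^{-\varepsilon/5}\sqrt{\operatorname{Var}_{\mathbb Q}F}\qquad\text{for all }F\in\mathcal F_D .
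$$

The sample size in Theorem 3 matches the second term of (1) up to a constant. Suppose that $1/2<\beta<1$ and $q\ge p^\varepsilon$. Then time $p^{O(D)}$ buys a saving of order $\min\{m,D\}$, and statistics in $\mathcal F_D$ cannot separate the hypotheses at a saving much larger than $D$. Under the usual low-degree heuristic, polynomial-time decoders therefore save at most a polylogarithmic factor, while the optimal saving $\min\{m,\Delta\}$ can be a power of $p$.

## 5 Conclusion

For the classes studied here, the neighborhood weight decides the worst-case value of side information. Below $\beta_1$, samples from different graphs are as good as samples from one graph. Above $\beta_2$, additional graphs do not change the order of the sample complexity. In between, pooling works down to order $\Delta\log p$ samples per graph, and our decoders approach this limit at increasing computational cost.

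We have not treated the two critical points or the range $m\Delta^2>p^{1-\varepsilon}$. It also remains open whether Theorem 3 can be complemented by a reduction from a standard hard problem.

## A Proofs of Sufficient Conditions

### A.1 Correlation Estimates

In this subsection, $J$ is any weighted graph with $|J_{uv}|\le\lambda\le1$ and absolute row sums at most $\omega<1$. Constants depend only on $\omega$. Define

$$
a=\frac1{1-\omega},\quad R=(I-|J|)^{-1},\quad B=J(I-J)^{-1},\quad M=\mathbb E[XX^\top]-I,\quad h_u=\sum_wJ_{uw}X_w ,
$$

where $|J|$ is taken entrywise. The matrix $R$ has row sums and operator norm at most $a$. The entries of $R-I=|J|R$ are at most $a\lambda$, and $|B|\le R-I$ entrywise. We write $\|\cdot\|_{\max}$ for the largest absolute entry.

The first lemma is a form of the Dobrushin covariance estimate [Föllmer, 1982].

**Lemma 1.** *Suppose that, for each $w$, changing $x_w$ alone changes $F(x)$ by at most $2c_w$. Then, under arbitrary external fields, $|\operatorname{Cov}(F,X_v)|\le\sum_wc_wR_{wv}$. At zero field, $M$ has entries at most $a\lambda$ in absolute value and absolute row sums at most $a$. Moreover, for all $z\in\mathbb R^p$,*

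$$
\mathbb E(z^\top X)^2\le a\|z\|_2^2,\qquad \mathbb E\,e^{z^\top X}\le e^{a\|z\|_2^2/2}.\tag{2}
$$

*Proof.* Run two Glauber chains, with spin $v$ fixed to $+1$ in one and to $-1$ in the other. Update the same site in both, using the optimal coupling. Under a stationary law of the coupled chain, the marginals are the two conditional measures.

Let $d_w$ be the stationary probability of disagreement at $w$. Then $d_v=1$. Since $\tanh$ is 1-Lipschitz, $d_w\le\sum_z|J_{wz}|d_z$ for $w\ne v$. Thus $d\le e_v+|J|d$, and so $d\le Re_v$. It follows that

$$
|\operatorname{Cov}(F,X_v)|\le\tfrac12\big|\mathbb E[F\mid X_v=1]-\mathbb E[F\mid X_v=-1]\big|\le\sum_wc_wR_{wv}.
$$

Taking $F=X_u$ gives the bounds on $M$. It also gives $\operatorname{Var}(z^\top X)\le|z|^\top R|z|\le a\|z\|_2^2$ under every field. Integrating this bound on the second derivative of $\theta\mapsto\log\mathbb Ee^{\theta z^\top X}$ completes the proof of (2). ∎

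**Lemma 2.** *For $u\ne v$, we have $M_{uv}=B_{uv}+O(\lambda^{3/2})$. For each fixed $j\ge2$, we have $\|M^j-B^j\|_{\max}=O_j(\lambda^{3/2})$.*

*Proof.* Let $\Xi=(I-J)(I+M)-I$. Its diagonal entries are $-(JM)_{uu}=O(\lambda)$. For $u\ne v$, conditioning on all spins except $X_u$ gives

$$
\Xi_{uv}=-\mathbb E[\rho(h_u)X_v],\qquad \rho(h)=h-\tanh h .
$$

Let $\tilde\rho(h)$ be $\rho$ evaluated at $h$ clipped to $[-\lambda^{1/4},\lambda^{1/4}]$. Since $\rho'=\tanh^2$, the function $\tilde\rho$ is $\sqrt\lambda$-Lipschitz. Lemma 1 yields

$$
|\mathbb E[\tilde\rho(h_u)X_v]|\le\sqrt\lambda\,(|J|R)_{uv}\le a\lambda^{3/2}.
$$

The values $\rho(h_u)$ and $\tilde\rho(h_u)$ differ by at most $1$, and only when $|h_u|>\lambda^{1/4}$. By (2) and $\sum_wJ_{uw}^2\le\lambda$, this event has probability at most $2e^{-1/(2a\sqrt\lambda)}$. Hence $\Xi_{uv}=O(\lambda^{3/2})$.

Call a matrix *negligible* if its diagonal entries are $O(\lambda)$ and its other entries are $O(\lambda^{3/2})$. Both $M$ and $B$ have entries $O(\lambda)$ and bounded absolute row and column sums. So multiplying a negligible matrix by either of them, on either side, gives a matrix with all entries $O(\lambda^{3/2})$.

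Now $I+M=(I+B)(I+\Xi)$, so $M-B=\Xi+B\Xi$ is negligible. The second claim follows from $M^j-B^j=\sum_{i=0}^{j-1}M^i(M-B)B^{j-1-i}$. ∎

### A.2 Estimating the Long Walks

**Lemma 3.** *Fix $\beta<1$ and $\gamma>0$. Let $\Delta$ be sufficiently large and $1\le D\le\Delta$. From $n\ge C_\gamma\Delta^2\log(p/\delta)/D$ samples of any $J\in\mathcal I^\pm$, one can compute in time $\mathrm{poly}(n)\,p^{O(D)}$ a matrix $Z$ such that, with probability at least $1-\delta$,*

$$
|M_{uv}-Z_{uv}-(J+J^2)_{uv}|\le\gamma\lambda\qquad\text{for all }u\ne v .
$$

*Proof.* Take $\omega=\beta$ in Section A.1.

**Step 1: a polynomial formula.** Let $\varphi(x)=x/(1+x)^2$. Since $I+B=(I-J)^{-1}$,

$$
B\varphi(B)B=J^3(I-J)^{-1}=B-J-J^2 .
$$

The spectrum of $B$ lies in $[-1/2,a]$. Fix a polynomial $\pi(x)=\sum_{j\ge1}\pi_jx^j$ with rational coefficients that is within $\gamma/(3a^2)$ of $\varphi$ on this interval. It can be taken without a constant term because $\varphi(0)=0$.

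Each row of $B$ has squared Euclidean norm at most $a^2\lambda$. Therefore $\|B(\varphi(B)-\pi(B))B\|_{\max}\le\gamma\lambda/3$. By Lemma 2, for large $\Delta$ and all $u\ne v$,

$$
|M_{uv}-(M\pi(M)M)_{uv}-(J+J^2)_{uv}|\le2\gamma\lambda/3 .\tag{3}
$$

It remains to estimate $M\pi(M)M$ entrywise to within $\gamma\lambda/3$.

**Step 2: the estimator.** We use a sparse variant of the cut norm of Frieze and Kannan [1999]:

$$
\|A\|_{D}=\max_{x,y\in\mathcal T}|x^\top Ay|,\qquad \mathcal T=\{x:\|x\|_1\le1,\ \|x\|_\infty\le1/D\}.
$$

The extreme points of $\mathcal T$ have exactly $D$ nonzero entries, each equal to $\pm1/D$. There are at most $(2p)^D$ of them.

Split the samples into three batches of size $\lfloor n/3\rfloor$, and let $M_1,M_2,M_3$ be the corresponding empirical versions of $M$. Put $a'=\sum_j|\pi_j|a^{j+1}$. Let $\xi\in(0,1)$ be a small rational constant, chosen in Step 4.

1. Find a symmetric $A$ with $\|A\|_{\max}\le a\lambda$, absolute row sums at most $a$, and $\|A-M_1\|_D\le\xi\lambda$.
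2. Find $Y$ with $\|Y\|_{\max}\le a'\lambda$, absolute row sums at most $a'$, and $\|Y-M_2\pi(A)\|_{\max}\le\xi\lambda$.
3. Output $Z=YM_3$.

The two searches are linear programs of size $p^{O(D)}$. If one is infeasible, use the zero matrix in its place.

**Step 3: concentration.** We claim that, with probability at least $1-\delta$,

$$
\|M_1-M\|_D\le\xi\lambda,\qquad \|(M_2-M)\pi(A)\|_{\max}\le\xi\lambda,\qquad \|Y(M_3-M)\|_{\max}\le\xi\lambda .\tag{4}
$$

Constants in this step may depend on $\gamma$. We use the standard Bernstein and Hoeffding inequalities for sub-exponential and sub-Gaussian variables [Vershynin, 2018, Chapter 2].

For extreme points $x,y$ of $\mathcal T$, (2) shows that $(x^\top X)(y^\top X)$ has sub-exponential norm $O(1/D)$. Since $D\xi\lambda\le1$, the first bound in (4) fails with probability at most

$$
2(2p)^{2D}\exp(-cnD^2\xi^2\lambda^2).
$$

For the other two bounds, condition on the earlier batches. Each entry is then a centered average of independent copies of $X_u\,z^\top X$, where $z$ is a column of $\pi(A)$ or a row of $Y$. In both cases $\|z\|_2^2\le\|z\|_1\|z\|_\infty=O(\lambda)$. By (2), these variables have sub-Gaussian norm $O(\sqrt\lambda)$. The two bounds thus fail with total probability at most $4p^2\exp(-cn\xi^2\lambda)$.

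The assumption on $n$, together with $D\le\Delta$, makes the sum of these probabilities at most $\delta$.

**Step 4: accuracy.** Assume (4). The matrix $M$ is feasible for the first program, so $\|A-M\|_D\le2\xi\lambda$.

A product of $i\ge1$ factors, each equal to $M$ or $A$, has entries at most $a^i\lambda$ in absolute value and absolute row and column sums at most $a^i$. Since $\lambda\le1/D$, its rows and columns belong to $a^i\mathcal T$. Hence, for $j\ge1$,

$$
\|M(A^j-M^j)M\|_{\max}\le\sum_{i=0}^{j-1}\|MA^i(A-M)M^{j-i}\|_{\max}\le2ja^{j+1}\xi\lambda .\tag{5}
$$

This is where walks of length at least three are needed: the error $A-M$ must have an averaging factor on both sides.

The matrix $M\pi(A)$ is feasible for the second program, so $\|Y-M\pi(A)\|_{\max}\le2\xi\lambda$. Finally, write

$$
Z-M\pi(M)M=Y(M_3-M)+(Y-M\pi(A))M+M(\pi(A)-\pi(M))M .
$$

By (4) and (5), each entry has absolute value at most $\big(1+2a+2\sum_jj|\pi_j|a^{j+1}\big)\xi\lambda$. Choose $\xi$ to make this at most $\gamma\lambda/3$, and apply (3). ∎

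### A.3 Proof of Theorem 1

**Parts (a) and (b).** Set $\tau=\beta/(1-\beta)$ in (a) and $\tau=\beta$ in (b). In both cases $\tau<g$. Put $\gamma=(g-\tau)/5$.

Let $M^i$ and $B^i$ denote the matrices $M$ and $B$ of graph $i$. Let $\widehat M$ be the empirical second-moment matrix of all $mn$ samples, minus $I$. Hoeffding's inequality and $mn\ge C\Delta^2\log(q/\delta)$ give, with probability at least $1-\delta/2$,

$$
\Big|\widehat M_{uv}-\frac1m\sum_iM^i_{uv}\Big|\le\gamma\lambda\qquad\text{for all distinct }u,v\in V_c .
$$

In (a), let $S=\widehat M$ and $T=\frac1m\sum_iJ^iB^i$, and recall that $B^i=J^i+J^iB^i$. In (b), apply Lemma 3 to each graph with failure probability $\delta/(2m)$, and let $S=\widehat M-\frac1m\sum_iZ^i$ and $T=\frac1m\sum_i(J^i)^2$.

By Lemma 2 in case (a) and Lemma 3 in case (b), all distinct $u,v\in V_c$ satisfy

$$
|S_{uv}-J^1_{uv}-T_{uv}|\le2\gamma\lambda<\frac{(g-\tau)\lambda}2,\qquad |T_{uv}|\le\tau\lambda .
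$$

In $\mathcal I^+$ we have $T_{uv}\ge0$, so $(u,v)$ is an edge exactly when $S_{uv}>(1+\tau)\lambda/2$. In $\mathcal I^\pm$ we have $|S_{uv}-J^1_{uv}|<\lambda/2$, so rounding to $\{0,\pm\lambda\}$ recovers $J^1_{uv}$.

**Part (c).** We first bound the covariance from below. Related bounds appear in Dagan et al. [2021].

Let $N_w=X_w-\tanh h_w$. This variable is orthogonal to every function of the other spins, and $\mathbb E[N_wX_w]=\mathbb EN_w^2\in[\operatorname{sech}^2\beta,1]$. For $v\ne w$, write $N_v=F+X_wF'$, where $F$ and $F'$ do not depend on $X_w$ and $|F'|\le|J_{vw}|$. Then

$$
|\mathbb E[N_wN_v]|=|\mathbb E[F'\operatorname{sech}^2h_w]|\le|J_{vw}| .
$$

Consequently, $\mathbb E(z^\top N)^2\le(1+\beta)\|z\|_2^2$ and $\mathbb E[(z^\top N)(z^\top X)]\ge\operatorname{sech}^2\beta\,\|z\|_2^2$. The Cauchy–Schwarz inequality gives

$$
\mathbb E(z^\top X)^2\ge\frac{\operatorname{sech}^4\beta}{1+\beta}\|z\|_2^2 .\tag{6}
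$$

For each $u$, use the samples of the first graph to maximize the conditional likelihood of $X_u$ given the other spins. The maximum is over rows $\theta\in\{0,\pm\lambda\}^{V\setminus\{u\}}$ with at most $\Delta$ nonzero entries.

Suppose that $\theta$ differs from the true row in $j\ge1$ positions, and put $h'=\theta^\top X$. The Bhattacharyya coefficient of the two conditional laws is

$$
\frac{\cosh((h_u+h')/2)}{\sqrt{\cosh h_u\cosh h'}}\le1-c(h_u-h')^2,
$$

because $\log\cosh$ is strongly convex on $[-\beta,\beta]$. By (6), its expectation is at most $1-c\lambda^2j$.

Markov's inequality, applied to the square root of the likelihood ratio, shows that $\theta$ ties or beats the true row with probability at most $e^{-cn\lambda^2j}$. The total error probability is at most $p\sum_{j\ge1}(2p)^je^{-cn\lambda^2j}\le\delta$. ∎

## B Proofs of Necessary Conditions

Asymptotic notation in this appendix refers to $\lambda\to0$, that is, $\Delta\to\infty$ with $\beta$ fixed. In Theorems 2(b) and 3 we have $p\ge\Delta^2$, so $p$ is large as well. Put $t=\tanh\lambda$.

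### B.1 Gadgets

A *gadget* $\Gamma$ is a graph with edge weights $\lambda$ and two nonadjacent terminals $u,v$. Its other vertices are *internal*. The marginal law of the terminals is proportional to $e^{K(\Gamma)x_ux_v}$, which defines the effective coupling $K(\Gamma)$. We use two operations.

- In a *parallel composition*, gadgets share their terminals. Their effective couplings add, and their interiors are independent given the terminals.
- The *stretch* of $\Gamma$ attaches a pendant edge to each terminal and makes the two new vertices the terminals. Its effective coupling is $\sigma(K(\Gamma))$, where $\sigma(y)=\operatorname{artanh}(t^2\tanh y)$.

For small $\lambda$, we have $0<\sigma'\le t^2\le1/2$. Also, $\sigma(y)=(1+o(1))\lambda^2y$ uniformly on $[0,\lambda]$.

Let $\Theta_k$ be a clique on $k$ internal vertices, each joined to both terminals. It has $k$ paths of length two and $k(k-1)$ paths of length three between the terminals. For fixed $k$, the high-temperature expansion therefore gives

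$$
K(\Theta_k)=k\lambda^2+k(k-1)\lambda^3+O_k(\lambda^4).\tag{7}
$$

Call a gadget *$\kappa$-quiet* if its internal vertices have an ordering $w_1,\dots,w_s$ for which the conditional means

$$
\mu_i=\mathbb E[X_{w_i}\mid X_u,X_v,X_{w_1},\dots,X_{w_{i-1}}]
$$

satisfy $\mathbb E[\mu_i^2\mid X_u,X_v]\le\kappa$ for every $i$ and all terminal values.

Pooling can reveal a very small mismatch in the effective coupling. We therefore have to tune it precisely, although all edges have the same weight.

**Lemma 4.** *Fix $\eta\in(0,1/8]$ and let $\lambda$ be sufficiently small. For every $x\in[\eta\lambda,\lambda]$ and integer $L\ge1$, there is a gadget $\Gamma$ such that:*

- *$0\le x-K(\Gamma)\le2^{-L}$;*
- *the terminals have degree at most $x/\lambda^2+O(1)$, and the internal vertices have degree at most $3\eta/\lambda$;*
- *there are $O(L/\lambda)$ internal vertices;*
- *$\Gamma$ is $O(\lambda^2)$-quiet.*

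*The constants depend only on $\eta$.*

*Proof.* Let $k=\lceil2/\eta\rceil+1$ and $\nu=K(\Theta_1)$. Let $U$ be the stretch of $\lfloor\eta/(2\lambda)\rfloor$ parallel copies of $\Theta_1$. Then

$$
K(U)=(1+o(1))\eta\lambda^3/2\le\sigma(2\eta\lambda)-\sigma(\eta\lambda).\tag{8}
$$

We approach $x_0=x-\sigma(\eta\lambda)$ from below by parallel composition, in three steps.

1. Take $\lfloor x_0/\nu\rfloor\ge(1-o(1))\eta/\lambda$ copies of $\Theta_1$. The shortfall is less than $\nu$.
2. Replace groups of $k$ copies of $\Theta_1$ by one $\Theta_k$, for as long as the coupling stays at most $x_0$. By (7), each replacement adds $(k(k-1)+o(1))\lambda^3$. The process uses at most $(1+o(1))/((k-1)\lambda)$ copies of $\Theta_1$, so enough are available. The terminal degrees are unchanged, and the shortfall becomes $O(\lambda^3)$.
3. Add $O(1)$ copies of $U$ to bring the shortfall into $[0,K(U))$.

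By (8), the remaining distance to $x$ equals $\sigma(x')$ for some $x'\in[\eta\lambda,2\eta\lambda]$. If $L=1$, stop. Otherwise, add in parallel the stretch of the gadget for $(x',L-1)$. The accuracy follows by induction from $0<\sigma'\le1/2$.

Each level has $O(1/\lambda)$ vertices. The terminals have degree $\lfloor x_0/\nu\rfloor+O(1)\le x/\lambda^2+O(1)$. An internal vertex either lies inside a copy of $\Theta_1$ or $\Theta_k$, and has degree at most $k+1$, or is an old terminal of a stretch, and has degree at most $2\eta/\lambda+O(1)$.

To prove quietness, order the parallel components one after another. A vertex inside $\Theta_1$ or $\Theta_k$ has conditional mean at most $(k+1)\lambda$ in absolute value, given any set of other spins.

In a stretch, list the two old terminals first. After the stretched gadget's interior is summed out, they are the middle vertices of a path whose three couplings are at most $\lambda$. Their conditional means are thus at most $2\lambda$ in absolute value. Given these two spins, the interior has the same law as in the unstretched gadget given its terminals, and we continue recursively. Hence $|\mu_i|\le(k+1)\lambda$ for all $i$. ∎

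**Lemma 5.** *Let $\beta>\beta_1$ and $\Delta\ge\Delta_0$. There is a gadget $\Gamma$ with maximum degree at most $\Delta-1$, with $s\le C\Delta\log p$ internal vertices, and with $|K(\Gamma)-g\lambda|\le p^{-2}$. It can be chosen in either of the following ways.*

*(i) It is $24\lambda$-quiet and has neighborhood weight at most $3/4$.*

*(ii) If $\beta>\beta_2$, it is $C\lambda^2$-quiet.*

*Proof.* Let $L=\lceil2\log_2p\rceil$. For (ii), apply Lemma 4 with $\eta=1/8$ and $x=g\lambda$. All degrees are at most $g/\lambda+O(1)$, which is at most $\Delta-1$ because $\beta>g$.

For (i), let $\eta=\min\{1/8,(\beta-\beta_1)/4\}$. Define $\alpha\in(0,\beta_1)$ by $\alpha/(1-\alpha)=g-2\eta$, and let $k=\lfloor\alpha/\lambda\rfloor$. The matrix $B$ of $\Theta_k$ satisfies

$$
\frac{k\lambda^2}{1-(k-1)\lambda}\le B_{uv}\le\frac{(k+1)\lambda^2}{1-(k+1)\lambda}.
$$

The lower bound counts the walks whose intermediate vertices lie in the clique. The upper bound follows from $B_{uv}=(JB)_{uv}$ and the maximum degree $k+1$. Lemma 2 now gives $K(\Theta_k)=(g-2\eta+o(1))\lambda$.

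Compose $\Theta_k$ in parallel with the gadget of Lemma 4 for $x=g\lambda-K(\Theta_k)=(2\eta+o(1))\lambda$. The neighborhood weight of the result is at most $\max\{\alpha+2\eta,3\eta\}+o(1)$. This maximum is strictly less than both $\beta$ and $3/4$, which gives the degree bounds.

By (2) with $a=4$, we have $\mathbb Eh_w^2\le3\lambda$ for every $w$. Jensen's inequality gives $\mathbb E\mu_i^2\le\mathbb E\tanh^2h_{w_i}\le3\lambda$ in any ordering. Each value of the terminal pair has probability at least $1/8$, so the gadget is $24\lambda$-quiet. ∎

### B.2 Hiding a Gadget

To *plant* a gadget with $s$ internal vertices, reserve $s$ disjoint blocks of $b$ private vertices each. Place $w_i$ at a uniformly random position in block $i$, independently over $i$, and leave the other vertices of the blocks isolated. The placement is the same for all $n$ samples of the graph. The $n$ observed values of a vertex form its *column*.

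**Lemma 6.** *Plant a $\kappa$-quiet gadget and condition on any values of the two terminal columns. The law of the data in the blocks, averaged over the placement, has KL divergence at most $s(1+\kappa)^n/b$ from the uniform law.*

*Proof.* Apply the chain rule over the blocks. By convexity, the term for block $i$ can only increase if we also reveal the positions of $w_1,\dots,w_{i-1}$.

Given this information, the column of $w_i$ has independent entries. Their means $\mu_i^{(1)},\dots,\mu_i^{(n)}$ are the values of $\mu_i$ in the $n$ samples. The density $\psi$ of this column relative to the uniform law has mean $1$ and second moment $\prod_j(1+(\mu_i^{(j)})^2)$.

The density of block $i$ is the average of $\psi$ over its $b$ columns, and these columns are independent under the uniform law. The $\chi^2$-divergence of the block, which bounds its KL divergence, is therefore at most

$$
\frac1b\prod_{j=1}^n\big(1+(\mu_i^{(j)})^2\big).
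$$

The $n$ samples of the gadget are independent given the terminal columns, so this has expectation at most $(1+\kappa)^n/b$. Sum over $i$. ∎

### B.3 Ensemble Constructions and Proof of Theorem 2

**Ensemble 1: part (a).** This is the single-edge ensemble of Santhanam and Wainwright [2012]. Compare $m$ empty graphs with $m$ graphs that all consist of the same edge, chosen uniformly in $V_c$.

Under the empty graphs, the likelihood ratios of distinct edges have inner product $1$. The $\chi^2$-divergence of the mixture from the empty model is thus $((1+t^2)^{mn}-1)/\binom q2$. A decoder with error at most $1/4$ forces total variation distance at least $1/2$, and hence $\chi^2\ge1$. Then $(1+t^2)^{mn}\ge1+\binom q2\ge q$, which gives $mn\lambda^2\ge\log q$.

Placing the edge among the private vertices of a single graph gives, in the same way, $n\lambda^2\ge\log(p-q)$ for recovering all the graphs. Fixing its location gives $n\lambda^2\ge\log2$ for detecting one specified private edge.

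**Ensemble 2: part (b).** Take $\Gamma$ from Lemma 5(i) under the first hypothesis on $n$, and from Lemma 5(ii) under the second. For sufficiently small $c\le 1$, its quietness parameter satisfies $(1+\kappa)^n\le p^{\varepsilon/2}$.

Fix $r$ disjoint pairs in $V_c$ and let $b=\lfloor p/(2rs)\rfloor$. Since $rs\le C\sqrt p\log p$, we have $b\ge p/(4rs)$. There are enough private vertices to give each pair its own $s$ blocks. We define three laws for the data. All plantings are independent across pairs and graphs.

- Under $\mathbb Q$, each pair has coupling $g\lambda$ in every graph, and there are no other interactions.
- Under $\mathbb P_0$, the shared subgraph is empty, and a copy of $\Gamma$ is planted on each pair in each graph.
- Under $\mathbb P_1$, the shared subgraph consists of the $r$ pairs, each with weight $\lambda$. For $\mathcal I^+$ nothing else is added, so $\mathbb P_1=\mathbb Q$. For $\mathcal I^\pm$ we also plant, on each pair in each graph, a copy of $\Gamma$ in which all edges at one terminal have weight $-\lambda$.

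Both $\mathbb P_0$ and $\mathbb P_1$ are mixtures over similar tuples in the relevant class.

Negating the edges at one terminal negates the effective coupling and preserves quietness. Under both mixtures, the total coupling of each pair is therefore within $p^{-2}$ of $g\lambda$. For $\mathcal I^\pm$, this uses $\lambda-g\lambda=g\lambda$. Two-spin laws whose couplings differ by at most $p^{-2}$ have KL divergence at most $p^{-4}$. The chain rule and Lemma 6 give, for $i\in\{0,1\}$,

$$
D_{\rm KL}(\mathbb P_i\|\mathbb Q)\le mr\Big(np^{-4}+\frac{s\,p^{\varepsilon/2}}b\Big)\le p^{-2}+4mr^2s^2p^{\varepsilon/2-1}\le Cp^{-\varepsilon/2}\log^2p .
$$

By Pinsker's inequality and the triangle inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $2p^{-\varepsilon/5}$.

The two shared subgraphs differ in $r$ pairs, so no estimate makes fewer than $r/2$ errors on both. Under one of the mixtures, and hence on some tuple, the decoder makes at least $r/2$ errors with probability at least $1/2-p^{-\varepsilon/5}$. ∎

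### B.4 Proof of Theorem 3

Use Ensemble 2 for $\mathcal I^+$ with $r=1$ and the gadget of Lemma 5(i), and let $\mathbb P=\mathbb P_0$. All norms and projections are taken in $L^2(\mathbb Q)$.

Let $\ell$ be the likelihood ratio for the data of one graph. Let $\Pi$ project onto the single-graph version of $\mathcal F_D$. Both laws are products over the graphs, and $\mathcal F_D$ is the tensor product of the single-graph spaces. The Cauchy–Schwarz inequality thus gives

$$
|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|^2\le\big(\|\Pi\ell\|^{2m}-1\big)\operatorname{Var}_{\mathbb Q}F,\qquad F\in\mathcal F_D .\tag{9}
$$

Under $\mathbb Q$, the private spins are uniform and independent of each other and of the cluster. Expand each function in monomials of the private spins, with coefficients depending on the cluster data. Group the monomials by the set of private columns they involve. The resulting components are orthogonal, and $\Pi$ keeps those that involve at most $D$ columns.

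Let $\sum_{I\subseteq\{1,\dots,s\}}\ell_I$ be this decomposition for the likelihood ratio of one fixed placement. Averaging over the placements replaces $\ell_I$ by $b^{|I|}$ orthogonal copies, each multiplied by $b^{-|I|}$. Hence

$$
\|\Pi\ell\|^2=\sum_{|I|\le D}b^{-|I|}\|\ell_I\|^2\le\sum_{|I|\le D}b^{-|I|}(1+\chi_I)^n .\tag{10}
$$

Here $\chi_I$ is the one-sample $\chi^2$-divergence of the gadget from the single-edge model, both restricted to $W_I=\{u,v\}\cup\{w_i:i\in I\}$. The inequality holds because $\ell_I$ is one orthogonal component of the $n$-sample likelihood ratio on $W_I$.

The tuning of the gadget gives $\chi_\emptyset\le2p^{-4}$. For nonempty $I$ we use the Gaussian inequality of Newman [1975]. It states that, in a zero-field ferromagnetic Ising model, the expectation of a product of $2k$ spins is at most the sum, over all pairings, of the products of the pair correlations. These expectations are nonnegative, and those of odd products vanish. By Lemma 1, correlations of distinct spins in our gadget are at most $4\lambda$.

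Let $j=|I|\in[1,D]$. The single-edge model has density $1+tx_ux_v\ge1/2$ relative to the uniform law. Parseval's identity gives

$$
\begin{aligned}
\chi_I&\le4t^2+4\sum_{\emptyset\ne S\subseteq W_I}\Big(\mathbb E\prod_{w\in S}X_w\Big)^2\\
&\le4t^2+4\sum_{k\ge1}\binom{j+2}{2k}\big((2k-1)!!\big)^2(4\lambda)^{2k}\\
&\le4t^2+4\sum_{k\ge1}(12\lambda j)^{2k}\le C\lambda^2j^2 .
\end{aligned}
$$

We used $((2k-1)!!)^2\le(2k)!$ and $j+2\le3j$, and chose $c$ small enough that $12\lambda D\le1/2$.

Since $n\le c\Delta^2\log p/D$, decreasing $c$ if necessary gives $(1+\chi_I)^n\le p^{\varepsilon j/2}$. There are at most $s^j$ sets $I$ of size $j$, and $ms/b\le Cp^{-\varepsilon}\log^2p$. Substituting into (10),

$$
\|\Pi\ell\|^2\le(1+2p^{-4})^n+\sum_{j\ge1}\Big(\frac{s\,p^{\varepsilon/2}}b\Big)^j\le1+\frac{Cp^{-\varepsilon/2}\log^2p}{m}.
$$

Thus $\|\Pi\ell\|^{2m}-1\le p^{-2\varepsilon/5}$ for large $p$, and (9) completes the proof. ∎
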